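# Generalization Bounds for Quantile Risk Minimization via Nested Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile risk minimization trains a predictor to have low risk on a prescribed fraction of domains. Its main guarantee, due to Eastwood et al., says that estimated risk quantiles control the true ones uniformly over a hypothesis class. However, this guarantee is false as printed. We correct it, show that none of our four corrections can be omitted, and prove the corrected theorem in three short steps. The key observation is that the failure events at different risk thresholds are nested, so their union costs no more than a single threshold. This removes the ghost sample, the symmetrization lemma and the Dvoretzky–Kiefer–Wolfowitz inequality from the argument, leaving one bounded-differences estimate. The result still covers unbounded losses, infinite classes and nonlinear estimators, and it has better constants.

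## 1 Introduction

A predictor trained on data from several hospitals is usually meant to work at other hospitals too. Domain generalization (DG) studies this transfer from observed to unobserved distributions. Eastwood et al. [1] model domains as independent draws from a common law and propose to minimize an estimated $\alpha$-quantile of the risk across domains. Their main generalization bound [1, Thm. D.1, summarized as Thm. 4.1] justifies this by comparing estimated and true quantiles for all predictors at once.

Their argument first seeks uniform convergence of entire distribution functions. It introduces a ghost sample, symmetrizes, projects onto a cover, and applies the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [2]. However, its union bound over the cover is invalid, and the printed statement has counterexamples. **We therefore prove a corrected theorem, not the printed one.**

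In this work, we observe that a bound on one quantile needs no control of entire distribution functions. An estimated quantile is too small only if the estimated CDF reaches $\alpha$ too early. Once a CDF reaches $\alpha$, it stays at or above $\alpha$, so concentration at a fixed threshold is enough.

**Contributions.**

- *A corrected statement:* We identify four independent defects in the printed bound and give a counterexample for each (Prop. 3.1).
- *A short proof:* We prove the corrected bound (Thm. 3.3) from McDiarmid's inequality alone, whose proof we include (Appendix A.1).
- *Recovery of the original form:* We obtain the original inequality with better constants, once its bias and covering number are suitably read. We also obtain it with the printed covering number under the uniform convergence that the original argument asserts (Cor. 3.4).

## 2 Background: Quantile risk minimization

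**Setup.** Draw domains $e_1,\dots,e_N$ independently from $\mathbb Q$, and then $n$ independent examples from each. A predictor $f\in\mathcal F$ has finite risk $R^e(f)$ and empirical risk $\widehat R^e(f)$ in domain $e$. Its risk CDF is $F_f(t)=\Pr_{e\sim\mathbb Q}[R^e(f)\le t]$. For any CDF $F$, put $F^{-1}(a)=\inf\{t:F(t)\ge a\}\in[-\infty,\infty]$. For all real $a$ and $t$,

$$F^{-1}(a)\le t\iff F(t)\ge a.\tag{2.1}$$

We take suprema and infima over predictors to be measurable, as [1] does tacitly. This is automatic for countable $\mathcal F$.

**Estimators.** An estimator assigns a CDF $T_r$ to each $r\in\mathbb R^N$. The simplest is the empirical CDF $Q_r(t)=\frac1N\sum_i1\{r_i\le t\}$. We write $\widehat F_f$ for the estimate computed from the empirical risks $(\widehat R^{e_i}(f))_i$, and $\widetilde F_f$ for the estimate computed from the true risks $(R^{e_i}(f))_i$. The upward and downward biases are

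$$B_+=\sup_{f,t}\big(\mathbb E\widetilde F_f(t)-F_f(t)\big),\qquad B_-=\sup_{f,t}\big(F_f(t)-\mathbb E\widetilde F_f(t)\big).$$

Letting $t\to\infty$ shows that both are nonnegative.

**The original bound.** Fix $\delta>0$. Eastwood et al. make two assumptions, in which our $\tau$ is their $t_{n,\delta/N,\mathcal F}$.

- **(i)** For $\mathbb Q$-almost every $e$, $\ \Pr\big[\sup_f\big(R^e(f)-\widehat R^e(f)\big)>\tau\big]\le\delta/N$.
- **(ii)** For all $r,r'$, $\ \|T_r-T_{r'}\|_\infty\le L\|Q_r-Q_{r'}\|_\infty$.

Let $\mathcal G$ be the set of CDFs $\widetilde F_f$ obtained as $f$ and $e_1,\dots,e_N$ vary. Let $\mathcal N_\eta$ be its covering number at radius $\eta$ in the supremum norm on $\mathbb R$. Their Thm. D.1 asserts that, for every $\epsilon>0$,

$$\Pr\Big[\exists f:\ F_f^{-1}(\alpha-B_--\epsilon)>\widehat F_f^{-1}(\alpha)+\tau\Big]\le\delta+8\,\mathcal N_{\epsilon/16}\,e^{-N\epsilon^2/(64L)}.\tag{2.2}$$

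The event is empty for $\alpha=0$, so we take $\alpha\in(0,1]$ throughout.

## 3 Theory: Generalization bound

### 3.1 From the printed bound to a correct one

We first record what has to change. The counterexamples are in Appendix B.

**Proposition 3.1 (The printed bound fails).** *Assumptions (i) and (ii) do not imply (2.2). Each of the following defects causes failure even when the other three are corrected:*

1. *The number $\mathcal N_\eta$ does not control the complexity of $\mathcal F$.*
2. *The bias is $B_-$, where $B_+$ is needed.*
3. *The exponent contains $L$, where $L^2$ is needed.*
4. *No assumption relates $\widehat F_f$ to $\widetilde F_f$.*

The first defect is the substantial one. A CDF records how many training domains have low risk, but forgets which ones. A class that memorizes its training domains can therefore have a very small $\mathcal G$. To repair this, we compare predictors on the same domains.

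**Definition 3.2.** A nonempty set $C\subseteq\mathcal F$ is an *$\eta$-cell* if

$$\mathbb E\sup_{f,g\in C}\big|\widetilde F_f(t)-\widetilde F_g(t)\big|\le2\eta\qquad\text{for every }t\in\mathbb R.\tag{3.1}$$

Let $\mathcal M_\eta$ be the least number of $\eta$-cells that cover $\mathcal F$.

### 3.2 The corrected bound

**Theorem 3.3 (Uniform quantile bound).** *Assume (i), (ii) and*

- **(iii)** *if $r_i\le r_i'+\tau$ for all $i$, then $T_r(t+\tau)\ge T_{r'}(t)$ for all $t$.*

*Then, for all $\epsilon>2\eta\ge0$,*

$$\Pr\Big[\exists f:\ F_f^{-1}(\alpha-B_+-\epsilon)>\widehat F_f^{-1}(\alpha)+\tau\Big]\le\delta+\mathcal M_\eta\,e^{-2N(\epsilon-2\eta)^2/L^2}.\tag{3.2}$$

The proof is in Appendix A.1.

**Assumption (iii).** This says that raising each risk by at most $\tau$ raises each estimated quantile by at most $\tau$. The proof in [1] uses a comparison of this kind without assuming it. It holds for the empirical CDF and for every kernel estimator with a nonnegative kernel and a fixed bandwidth (Appendix A.3).

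**The covering number.** One natural correction of [1] regards each element of $\mathcal G$ as a map $(e_1,\dots,e_N,t)\mapsto\widetilde F_f(t)$. Let $\mathcal N^*_\eta$ be the covering number of these maps in the supremum norm. Another correction keeps $\mathcal N_\eta$ but requires

$$\Delta=\mathbb E\sup_f\big\|\widetilde F_f-\widetilde F'_f\big\|_\infty$$

to be small, where $\widetilde F_f'$ is computed from $N$ fresh domains. Thm. 3.3 contains both.

**Corollary 3.4 (The original form).** *Under (i)–(iii), for every $\epsilon>0$, the probability in (3.2) is at most*

- *(a) $\ \delta+\mathcal N^*_{\epsilon/16}\,e^{-49N\epsilon^2/(32L^2)}$;*
- *(b) $\ \delta+\mathcal N_{\epsilon/16}\,e^{-25N\epsilon^2/(32L^2)}$, provided that $\Delta\le\epsilon/8$.*

The proof is in Appendix A.2. For every $L$, both exponents improve on $N\epsilon^2/(32L^2)$, which is what the DKW step in [1] yields. Both are at least the printed exponent when $L\le50$. The application in [1] has $L=1$, where part (a) improves the printed exponent by a factor of $98$.

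The original argument asserts a tail bound for the random variable whose mean is $\Delta$. If that tail bound is true and tends to zero for each $\epsilon$, then $\Delta\to0$. In every such problem, part (b) gives the printed covering number for all large $N$.

## 4 Related work

**Quantile bounds in DG.** The bound of [1] is restated in [3]. We know of no earlier correction or different proof. Tsibulsky et al. [4], Dwork, Hu and Shao [5], and Dwork, Ghasemi and Hu [6] bound the fraction of domains whose risk exceeds a fixed threshold. They use shattering dimensions and do not treat general estimators of the risk distribution.

**Chance-constrained optimization.** The closest arguments are those of Luedtke and Ahmed [7] and Peña-Ordieres et al. [8, §3.2]. They use Hoeffding's inequality and union bounds for empirical and kernel-smoothed CDFs at a fixed threshold. We follow the same pattern, but our threshold depends on the data and our estimator may be nonlinear.

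**Uniform convergence of distribution functions.** Koltchinskii and Panchenko [9], Leqi et al. [10], and Bartl and Mendelson [11] control entire empirical CDFs uniformly over a class. Our proof avoids this stronger task.

**Classical ingredients.** Reducing a quantile deviation to one threshold is classical [12, §2.3.2], and Bates et al. [13] use monotonicity similarly to avoid uniform concentration. Replacing a cell by its envelope is the bracketing method [14, §§2.4, 2.11]. Our first counterexample adapts the textbook failure of the Glivenko–Cantelli property for finite sets. Our contribution is to correct the theorem of [1] and to combine these ideas into a short proof.

## 5 Discussion

**What has been simplified.** The argument in [1] relies on a symmetrization lemma and on Massart's form of the DKW inequality, joined by a ten-step chain over two samples. The proof of Thm. 3.3 uses one sample and one scalar tail bound. Symmetrization is unnecessary because (ii) already gives concentration about the mean. DKW is unnecessary because the relevant events are nested.

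**Limitations.** Cor. 3.4(b) does not show that $\Delta$ is small, and Example B.1 shows that the printed hypotheses cannot do so. Data-dependent bandwidths may violate (ii) or (iii), and we make no claim for them. The causal-recovery results of [1] are independent of the generalization bound and are not treated here.

## 6 Conclusion

We have shown that the generalization bound for quantile risk minimization needs four corrections, of which the complexity measure is the important one. Once they are made, the bound follows from monotonicity, bounded differences and a union bound.

# Appendices

## A Generalization bounds

### A.1 Main bound and proof

We use one standard inequality, and include its usual proof for completeness.

**Lemma A.1 (Bounded differences [15]).** *Let $W$ be a bounded function of independent variables $e_1,\dots,e_N$ that changes by at most $c$ when one variable is changed. Then $\Pr[W\ge\mathbb EW+u]\le e^{-2u^2/(Nc^2)}$ for every $u>0$.*

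*Proof.* Given $e_{<i}$, the increment $\mathbb E[W\mid e_{\le i}]-\mathbb E[W\mid e_{<i}]$ has mean zero and lies in an interval of length $c$. The second derivative of its conditional log-moment-generating function is the variance of a law on that interval, hence at most $c^2/4$. That function is therefore at most $\lambda^2c^2/8$. Iterating gives $\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^{N\lambda^2c^2/8}$. Apply Markov's inequality with $\lambda=4u/(Nc^2)$. ∎

***Proof of Theorem 3.3.*** Cover $\mathcal F$ by $\mathcal M_\eta$ cells, which we may assume to be finite in number. Put $u=\epsilon-2\eta$.

*Step 1: Envelopes.* For each cell $C$, let $U_C(t)=\sup_{g\in C}\widetilde F_g(t)$, which is nondecreasing in $t$. Replacing one domain changes each empirical CDF by at most $1/N$. By (ii), it therefore changes $U_C(t)$ by at most $L/N$. By (3.1) and the definition of $B_+$,

$$\mathbb EU_C(t)\le F_f(t)+B_++2\eta\qquad\text{for all }f\in C,\ t\in\mathbb R.\tag{A.1}$$

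*Step 2: Nested events.* Consider the deterministic set $S_C=\{t:\mathbb EU_C(t)\le\alpha-u\}$. For each $t\in S_C$, Lemma A.1 gives $\Pr[U_C(t)\ge\alpha]\le e^{-2Nu^2/L^2}$. These events increase with $t$. Their union $A_C$ over $t\in S_C$ is thus the union of an increasing sequence of them, or is empty. Hence $\Pr[A_C]\le e^{-2Nu^2/L^2}$.

*Step 3: Failure implies some $A_C$.* By (i), outside an event of probability at most $\delta$, we have $R^{e_i}(f)\le\widehat R^{e_i}(f)+\tau$ for all $i$ and $f$. Suppose that this holds, and that some $f$ in a cell $C$ satisfies

$$s:=\widehat F_f^{-1}(\alpha)+\tau<F_f^{-1}(\alpha-B_+-\epsilon).$$

Then $s$ is finite, and (2.1) gives $F_f(s)<\alpha-B_+-\epsilon$. So $s\in S_C$ by (A.1). On the other hand, (iii) and (2.1) give

$$U_C(s)\ge\widetilde F_f(s)\ge\widehat F_f(s-\tau)\ge\alpha.$$

Thus $A_C$ occurs. A union bound over the cells proves (3.2). ∎

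**Remark A.2 (The opposite direction).** Suppose that (i) holds with $R$ and $\widehat R$ exchanged. Then the right side of (3.2) also bounds

$$\Pr\big[\exists f:\ \widehat F_f^{-1}(\alpha)>F_f^{-1}(\alpha+B_-+\epsilon)+\tau\big].$$

To see this, use $V_C=\inf_{g\in C}\widetilde F_g$ and $s=F_f^{-1}(\alpha+B_-+\epsilon)$. Outside the exceptional event, a failure gives $\mathbb EV_C(s)\ge\alpha+u$ and $V_C(s)\le\widetilde F_f(s)\le\widehat F_f(s+\tau)<\alpha$. The events $\{V_C(t)<\alpha\}$ are nested, so Step 2 applies with Lemma A.1 used for $-V_C(t)$. The two directions together replace the absolute-value statement in [1, Thm. 4.1], which fails by Example B.5.

**Remark A.3 (Bias computed from empirical risks).** The notation of [1] does not always separate $\widehat F_f$ from $\widetilde F_f$. If the bias and the cells are defined through $\widehat F_f$, run the same proof with the independent pairs (domain, sample) as variables. It gives (3.2) with $\tau=\delta=0$, and needs neither (i) nor (iii).

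### A.2 Recovering the original form

***Proof of Corollary 3.4.*** (a) The predictors whose maps lie in one ball of radius $\eta$ form an $\eta$-cell. Hence $\mathcal M_\eta\le\mathcal N^*_\eta$. Take $\eta=\epsilon/16$ in (3.2).

(b) By Fubini's theorem, we can fix the fresh domains so that $\mathbb E\sup_f\|\widetilde F_f-\widetilde F_f'\|_\infty\le\Delta$. Each $\widetilde F_f'$ is now a deterministic element of $\mathcal G$. Group the predictors according to which ball of a minimal $(\epsilon/16)$-cover of $\mathcal G$ contains $\widetilde F_f'$. For each group, the triangle inequality bounds the left side of (3.1) by $\epsilon/8+2\Delta\le3\epsilon/8$. Hence $\mathcal M_{3\epsilon/16}\le\mathcal N_{\epsilon/16}$. Take $\eta=3\epsilon/16$ in (3.2). ∎

### A.3 Kernel density estimator

Let the kernel be the density of a random variable $Z$, and fix a bandwidth $h>0$. The estimated CDF is $T_r(t)=\mathbb E_ZQ_r(t-hZ)$. The empirical CDF satisfies (ii) with $L=1$ and satisfies (iii). Both properties survive averaging over $Z$.

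**Corollary A.4.** *Use the Gaussian kernel with $0<h\le1$, and assume (i) with $\delta<1$. Suppose that:*

1. *for some $\beta\in(0,1]$, $\ |F_f(t)-F_f(t')|\le H|t-t'|^\beta$ for all $f,t,t'$; and*
2. *for each $\gamma\in(0,1]$, the functions $e\mapsto R^e(f)$ are covered by at most $(A/\gamma)^d$ supremum-norm balls of radius $\gamma$.*

*Then, with probability at least $1-2\delta$, every $f$ satisfies $F_f^{-1}(\alpha-\epsilon_N)\le\widehat F_f^{-1}(\alpha)+\tau$, where*

$$\epsilon_N=Hh^\beta+\frac2{\sqrt N}+\sqrt{\frac{d\log(A\sqrt N/h)+\log(1/\delta)}{2N}}.$$

*Proof.* We have $\mathbb E\widetilde F_f(t)=\mathbb EF_f(t-hZ)$ and $\mathbb E|Z|^\beta\le1$, so $B_+\le Hh^\beta$. The standard normal CDF $\Phi$ is $1$-Lipschitz, so a ball of risk functions of radius $\eta h$ gives an $\eta$-cell. Thus $\mathcal M_\eta\le(A/(\eta h))^d$ for $0<\eta\le1$. Apply Thm. 3.3 with $\eta=N^{-1/2}$ and $\epsilon=\epsilon_N-Hh^\beta$. ∎

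Taking $h=N^{-1/(2\beta)}$ gives $\epsilon_N=O(\sqrt{\log N/N})$. The rate claimed in [1, §D.2] is $(\log N/N)^{\beta/(2\beta+1)}$, with no counterpart of condition 2. Example B.1 shows that some condition on the class is necessary.

## B Counterexamples

Examples B.1–B.4 prove the four parts of Prop. 3.1. In each, take $\alpha=3/4$ and $\epsilon=\delta=1/8$. The claimed bound tends to $1/8$ as $N\to\infty$, while the failure probability has a larger limit. Examples B.1–B.3 satisfy (iii) and have $\widehat R=R$, so we take $\tau=0$. Examples B.2–B.4 have a single predictor, so $\mathcal M_\eta=\mathcal N^*_\eta=1$.

**Example B.1 (Covering number).** Let $\mathbb Q$ be uniform on $[0,1]$, and let domain $e$ always produce $(X,Y)=(e,0)$. Use the zero-one loss, the estimator $T_r=Q_r$, and the predictors $f_S(x)=1\{x\notin S\}$ for finite sets $S$. Then $L=1$ and $B_\pm=0$. All risks are $0$ or $1$, so $\mathcal N_\eta\le|\mathcal G|\le N+1$.

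For $S=\{e_1,\dots,e_N\}$, we have $\widehat F_{f_S}^{-1}(3/4)=0$ and $F_{f_S}^{-1}(5/8)=1$. Thus (2.2) would give

$$1\le\tfrac18+8(N+1)e^{-N/4096},$$

which is false for large $N$. The same happens with a finite class: let $\mathbb Q$ be uniform on $4N$ points and let $S$ range over their subsets. Then $F_{f_S}(0)\le1/4$ for the training set $S$.

This example locates the error in [1]. The union bound there moves $\sup_f$ outside a probability at the cost of a factor $\mathcal N_{\epsilon/16}$, although the cover element nearest to $\widetilde F_f$ depends on the sample. For uniform $\mathbb Q$ on $[0,1]$, the distance $\|\widetilde F_f-\widetilde F_f'\|_\infty$ is almost surely $0$ for each fixed $f$. Its supremum over $f$ is almost surely $1$.

Smoothing does not help. Give $\mathbb Q$ a smooth density supported in $[1,2]$, and use the absolute loss with $f_S(x)=x\,1\{x\notin S\}$. All the $F_f$ equal one smooth CDF, whose quantiles at positive levels are at least $1$. Yet for the training set $S$, the Gaussian kernel estimate has median $0$ at every bandwidth.

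**Example B.2 (Sign of the bias).** Let the loss be identically $1$, and take $T_r(t)=Q_r(t+1)$. Then $L=1$ and $B_-=0$. The estimated law is a point mass at $0$ and the true law is a point mass at $1$. The event in (2.2) is therefore certain.

**Example B.3 (Dependence on $L$).** Let the loss be constant within each domain, equal to $0$ or $1$ with $\mathbb Q$-probability $1/2$ each. Take $L=\sqrt N$ and $T_r=\psi\circ Q_r$, where $\psi(x)$ is $\frac12+L(x-\frac12)$ clipped to $[0,1]$. Since $\psi(0)=0$ and $\psi(1-x)=1-\psi(x)$, we have $B_\pm=0$.

Here $F_f^{-1}(5/8)=1$. Let $p$ be the fraction of training domains with risk $0$. Then $\widehat F_f^{-1}(3/4)=0$ whenever $\sqrt N(p-\frac12)\ge\frac14$. By the central limit theorem, this has limiting probability $1-\Phi(1/2)>0.3$. The claimed bound is at most $\frac18+8(N+1)e^{-\sqrt N/4096}$.

**Example B.4 (Assumption (iii)).** Take a single domain in which the loss is uniform on $[0,2]$, so the risk is $1$. Let $p(r)$ be the fraction of coordinates of $r$ that equal $1$. Let $T_r$ put mass $p(r)$ at $1$ and the rest at $0$. Since $p(r)=Q_r(1)-Q_r(1-)$, assumption (ii) holds with $L=2$. Also $\widetilde F_f=F_f$, so $B_\pm=0$.

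For $n$ large enough in terms of $N$, assumption (i) holds with $\tau=1/2$. Almost surely no empirical risk equals $1$, so $\widehat F_f^{-1}(3/4)+\tau=1/2<1=F_f^{-1}(5/8)$.

**Example B.5 (Absolute values).** Use the domains of Example B.3 with $T_r=Q_r$, $\alpha=1/2$ and $N$ odd. The estimated median is $0$ or $1$ with equal probability. No deterministic number is within $\epsilon_1<1/2$ of it with probability greater than $1/2$. Hence the bound $|F_f^{-1}(\alpha-\epsilon_2)-\widehat F_f^{-1}(\alpha)|\le\epsilon_1$ in [1, Thm. 4.1] cannot hold with high probability. A two-sided statement needs two quantile levels, as in Remark A.2.
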